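# The Pass Complexity of Maximal Node-Disjoint Paths in Three-Layer Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldberg, Plotkin and Vaidya reduce the undirected maximal node-disjoint paths problem to $O(\sqrt n)$ successive computations of maximal matchings and connected components. Each such computation takes one pass over the edges in near-linear space. We show that no algorithm using near-linear space can make the number of passes constant.

The obstacle appears already in three-layer graphs, where a path consists of a source, a middle node and a sink. On such graphs, a randomized algorithm with $n\,\mathrm{polylog}\,n$ space needs $\Omega(\log\log n)$ passes over an insertion-only stream to find a maximal set of node-disjoint paths. The same holds for finding a constant fraction of the maximum number of paths.

We also give a randomized algorithm that finds a maximal set in any three-layer graph in $O(\log\log n)$ passes, provided that all passes read the edges in the same order. The bound is therefore tight for these graphs.

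**Keywords:** Node-disjoint paths, augmenting paths, graph streams, lower bounds.

## 1 Introduction

Goldberg, Plotkin and Vaidya [GPV88] showed how to build a maximal set of node-disjoint paths out of maximal matchings. On undirected graphs, their *Maximal-Paths* procedure makes $O(\sqrt n)$ successive calls to maximal matching and connectivity routines. Parallel time bounds have moved on since then, and bipartite matching is now known to be in NC [CGG+26]. The reduction remains of interest when memory is scarce, because both routines need only one pass over the edges. (For streaming versions of its application to depth-first search, see [CFHT20].)

We ask how far the number of successive calls can be lowered. If every path has one edge, a single call is enough. We prove that for paths with two edges the number of passes is $\Theta(\log\log n)$.

A *three-layer graph* is a simple graph whose $n$ nodes are divided into *sources* $S$, *middles* $M$ and *sinks* $T$. Sources and sinks are called *terminals*, and every edge joins a middle to a terminal. A *path* is a path $(s,m,t)$ with $s\in S$, $m\in M$ and $t\in T$. A *packing* is a set of node-disjoint paths. It is *maximal* if every path shares a node with it.

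If the edges are directed from $S$ to $M$ to $T$, finding a maximal packing is exactly the problem of [GPV88]. In the undirected case it is that problem under the usual convention that no terminal is an interior node of a path.

Our model is the insertion-only stream. The nodes and their layers are known in advance. The edges arrive in an arbitrary fixed order, which is the same in every pass. A *semi-streaming* algorithm uses $n\,\mathrm{polylog}\,n$ bits. A word has $O(\log n)$ bits, and logarithms are binary.

Our results concern three problems.

**Maximal node-disjoint paths** A randomized semi-streaming algorithm needs $\Omega(\log\log n)$ passes to find a maximal packing (Theorem 2.6), and $O(\log\log n)$ passes suffice (Theorem 3.7). The best upper bound we can extract from earlier work is $O(\log n/\log\log n)$, by the filtering method of [LMSV11]. We know of no earlier superconstant lower bound for undirected graphs or for paths of bounded length. The reachability bound of [GO13] uses directed paths whose length grows with the number of passes.

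**Augmenting paths of length three** Given a matching in a bipartite graph, find a maximal set of node-disjoint augmenting paths of length three. This is the second phase of the Hopcroft–Karp algorithm [HK73]. The streaming algorithms of [FKM+05, McG05] settle for a set that is maximal up to an additive error. We show that exact maximality takes $\Theta(\log\log n)$ passes for randomized semi-streaming algorithms (Theorem 4.1).

**Approximately maximum node-disjoint paths** Given two nodes of an undirected graph, find a constant fraction of the maximum number of internally disjoint paths between them. Semi-streaming algorithms need $\Omega(\log\log n)$ passes for this (Theorem 4.2). For comparison, the $p$-pass lower bound for bipartite matching in [LNNS26] concerns the ratio $1-3^{-p}$, which tends to one.

The closest earlier results are the $\Theta(\log\log n)$ bounds for maximal independent set [AKNS24] and for approximate matching in streams with deletions [ABK+24]. Our lower bound follows their plan of nesting hard instances and eliminating rounds, the latter going back to [MNSW95]. We have no deletions with which to remove unwanted instances. Instead we force all their paths through a few terminals, in the spirit of the fooling blocks of [ANRW15]. The new ingredient is an unbalanced graph that achieves this even though one player sees all of it.

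Our algorithm uses round compression by node sampling [CLM+18, GGK+18, BHH19], filtering [LMSV11], and time stamps as in [ABK+24]. Its new parts are a greedy process that needs a degree bound on only one side of the middle layer, and a pipeline that removes the sampling errors.

Section 2 proves the lower bound and Section 3 gives the algorithm. Section 4 treats the two related problems and states what remains open.

## 2 The Lower Bound

We prove a communication bound. Alice holds the edges between $S$ and $M$, and Bob holds those between $M$ and $T$. Alice's input contains her halves of many smaller instances. Bob's input completes a few of them, and Alice does not know which. In the completed instances the players exchange roles.

The instances must share nodes, or Alice could describe them all. A middle of a completed instance therefore also has edges from other instances, and these create unintended paths. We first show how to make such paths almost useless.

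### 2.1 An Unbalanced Gadget

The construction combines Behrend's use of vectors of equal length [Beh46, AMS12] with half-spaces in a grid, which resemble the slabs of [FLN+02]. For integers $h\ge256$ and $d\ge32$, put
$$Y=\{-h^2,\dots,h^2\}^d,\qquad X=\{-h^2,\dots,h^2+h\}^d,\qquad c=\lceil |Y|/2\rceil .$$
Then $|Y|\le h^{3d}$ and $|X|\le e^{d/(2h)}|Y|$.

**Lemma 2.1** *There is a set $U\subseteq\{1,\dots,h\}^d$ with $|U|\ge h^{d/4}$, and for each $u\in U$ there are distinct points $y_{u,1},\dots,y_{u,c}\in Y$ and a set $Z_u\subseteq Y$, such that:*

1. *$|Z_u|\le 2c\,e^{-d/(32h^6)}$.*
2. *If $y_{u,i}+u=y_{v,i'}+v$ and $v\ne u$, then $y_{v,i'}\in Z_u$.*

*Proof:* The squared length of a vector in $\{1,\dots,h\}^d$ takes at most $dh^2$ values, so some $h^d/(dh^2)$ vectors have the same length. Choose $U$ greedily among these, each time discarding the vectors that differ from the chosen one in at most $d/2$ coordinates. A choice discards at most $2^dh^{d/2}$ vectors. Since $h^{d/8}\ge 2^d$ and $h^{d/8}\ge dh^2$, we get $|U|\ge h^{d/4}$. For distinct $u,v\in U$,
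$$\langle u-v,u\rangle=\|u-v\|^2/2\ge d/4 .$$

Since $Y=-Y$, at least $c$ points of $Y$ satisfy $\langle y,u\rangle\ge0$. Take $c$ of them as the $y_{u,i}$, and let
$$Z_u=\{y\in Y:\langle y,u\rangle\ge d/4\}.$$
For uniform $y\in Y$, the inner product $\langle y,u\rangle$ is a sum of $d$ independent terms with mean zero and absolute value at most $h^3$. Hoeffding's inequality gives property 1. Under the hypothesis of property 2,
$$\langle y_{v,i'},u\rangle=\langle y_{u,i},u\rangle+\langle u-v,u\rangle\ge d/4.\qquad ∎$$

### 2.2 The Instances

Fix integers $r\ge1$ and $d\ge32$, and put
$$h=256^r,\qquad \kappa=d/(64h^6),\qquad b=\lceil e^\kappa\rceil,\qquad d_j=25^{j-1}d\quad(1\le j\le r).$$
Let $X_j,Y_j,U_j,c_j$ come from the gadget with parameters $h$ and $d_j$. Put $k_0=1$ and $k_j=c_1\cdots c_j$. Because $d_1+\dots+d_{j-1}\le d_j/24$, we have $k_{j-1}\le h^{d_j/8}$. Hence
$$k_{j-1}/|U_j|\le h^{-d_j/8}\le2^{-d}.\tag{1}$$

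An instance of *level* $j$ has a set $M_j$ of middles and two sets $A_j,B_j$ of terminals. It consists of two independent random objects. The *table* determines the edges between $M_j$ and $A_j$. The *selector* determines those between $M_j$ and $B_j$. We write $\mu_j$ for the distribution of the pair.

At level 0 there is one middle, and $|A_0|=|B_0|=b$. The table is one uniformly random edge to $A_0$, and the selector is one uniformly random edge to $B_0$.

At level $j\ge1$ the node sets are
$$M_j=X_j\times M_{j-1},\qquad A_j=Y_j\times B_{j-1},\qquad B_j=\{1,\dots,c_j\}\times A_{j-1}.$$

- The table consists of independent level-$(j-1)$ selectors $\beta_{u,i}$, one for each $u\in U_j$ and $i\le c_j$. The edges of $\beta_{u,i}$ are placed between $\{y_{u,i}+u\}\times M_{j-1}$ and $\{y_{u,i}\}\times B_{j-1}$.
- The selector consists of a uniform $u^*\in U_j$ and level-$(j-1)$ tables $\alpha_1,\dots,\alpha_{c_j}$, all independent. The edges of $\alpha_i$ are placed between $\{y_{u^*,i}+u^*\}\times M_{j-1}$ and $\{i\}\times A_{j-1}$.

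The pairs $(\alpha_i,\beta_{u^*,i})$ are the *children* of the instance. They are node-disjoint. Given $u^*$, they are independent and have distribution $\mu_{j-1}$.

Our input is an instance of level $r$, with $S=A_r$ and $T=B_r$. Alice holds its table and Bob its selector. It has $k_r/k_j$ descendants of level $j$. Each descendant of level 0 contains one path, called a *leaf path*. The leaf paths form a packing of size $k_r$.

**Lemma 2.2** *A packing contains at most $2^{r+2}e^{-\kappa}k_r$ paths that are not leaf paths.*

*Proof:* Consider a path in an instance of level $j\ge1$. Its selector edge belongs to some $\alpha_i$, so its middle has first coordinate $y_{u^*,i}+u^*$. Its table edge belongs to some $\beta_{v,i'}$ with $y_{v,i'}+v=y_{u^*,i}+u^*$. If $v=u^*$, then $i'=i$ and the path lies in a child. Otherwise it meets $Z_{u^*}\times B_{j-1}$, by Lemma 2.1.

It follows that every path other than a leaf path meets the set $Z_{u^*}\times B_{j-1}$ of some descendant of level $j\ge1$, counting the input itself as a descendant. By induction, $|A_j|,|B_j|\le2^jbk_j$. The total size of these sets is therefore at most
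$$\sum_{j=1}^r\frac{k_r}{k_j}\cdot2c_je^{-2\kappa}\cdot2^{j-1}bk_{j-1}\le2^{r+1}b\,e^{-2\kappa}k_r\le 2^{r+2}e^{-\kappa}k_r.\qquad ∎$$

### 2.3 Eliminating the Rounds

Fix a deterministic protocol with $r$ alternating messages, the first from Alice, and at most $s$ bits in all. Let $\Pi$ be its transcript and $\Pi_t$ its first $t$ messages. The output is a function of $\Pi$. We may assume that it is always a set of disjoint triples from $S\times M\times T$.

Let $G_r$ be the input, viewed as a pair of a table and a selector. Obtain $G_{j-1}$ by choosing a child of $G_j$ uniformly at random. Let $\Gamma_j$ list the vectors $u^*$ and the indices of the chosen children at levels $r,\dots,j+1$. Then $G_j$ has distribution $\mu_j$ and is independent of $\Gamma_j$. We write $I$ for mutual information.

**Lemma 2.3** *For $0\le j\le r$, $\;I(\Pi;G_j\mid\Gamma_j)\le s\,k_j/k_r$.*

*Proof:* For $j=r$ the left side is at most the entropy of $\Pi$. Given $\Gamma_j$ and the vector $u^*$ of $G_j$, the children of $G_j$ are independent. Thus
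$$c_j\,I(\Pi;G_{j-1}\mid\Gamma_{j-1})\le I(\Pi;\text{all children of }G_j\mid\Gamma_j,u^*)\le I(\Pi;G_j\mid\Gamma_j).$$
The second inequality is the chain rule, since $G_j$ determines $u^*$ and the children. ∎

**Lemma 2.4** *Let $\eta=\sqrt{2^{-d}s/k_r}$. The expected number of leaf paths in the output is at most $(1/b+2^{r+1}\eta)\,k_r$.*

*Proof:* Put $V_j=(\Gamma_j,\Pi_{r-j})$. Let $\delta_j$ be the total variation distance between the law of $(V_j,G_j)$ and the product of its two marginals. Clearly $\delta_r=0$. We show that $\delta_{j-1}\le2(\delta_j+\eta)$.

Let $\alpha$ and $\beta$ be the table and selector of $G_j$, and put $V'=(\Gamma_j,\Pi_{r-j+1})$. A value of $\Gamma_j$ fixes certain coordinates of each player's input, and specifies which coordinates make up $\alpha$ and $\beta$. A partial transcript is also a product event. The two inputs are therefore independent given $V_j$, and also given $V'$.

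Message $r-j+1$ is sent by the owner of $\alpha$. Hence the law of $\beta$ given $(V',\alpha)$ equals its law given $V_j$. Replacing $\beta$ by a fresh independent selector thus changes the law of $(V',\alpha,\beta)$ by at most $\delta_j$.

Make this replacement and then choose the child. Now $u^*$, the index $i$ and the table $\alpha_i$ are independent of each other and of $(V',\alpha)$. It remains to consider the entry $\beta_{u^*,i}$ of $\alpha$. The entries of $\alpha$ are independent, and $\alpha$ is independent of $\Gamma_j$. By Lemma 2.3 and (1),
$$\frac1{c_j|U_j|}\sum_{u,i}I(\beta_{u,i};V')\le\frac{I(\alpha;V')}{c_j|U_j|}\le\frac{s\,k_j}{k_r\,c_j|U_j|}\le\eta^2 .$$
By Pinsker's inequality and concavity, the modified law of $(V_{j-1},G_{j-1})$ is within $\eta$ of a product $\nu\otimes\mu_{j-1}$. The true law is within $\delta_j+\eta$ of this product. Replacing $\nu$ by the true law of $V_{j-1}$ at most doubles the distance, which proves the recurrence.

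Consequently $\delta_0\le2^{r+1}\eta$. The value of $V_0$ determines the output and the nodes of $G_0$. At most one output triple contains the middle of $G_0$. If $G_0$ were independent of $V_0$, this triple would be its leaf path with probability at most $1/b$. The true probability is at most $1/b+\delta_0$. Since $G_0$ is a uniformly chosen descendant of level 0, the lemma follows. ∎

**Theorem 2.5** *Let $r\ge1$, $\log n\ge2^{70r}$ and $\gamma=2^{-65r}$. Consider a public-coin protocol with $r$ messages and at most $n^{1+\gamma}$ bits, whose output is determined by the transcript and the coins. On some three-layer graph with $n$ nodes, it has probability at most $1/2$ of producing a packing of at least $n^{-\gamma}$ times the maximum size.*

*Proof:* By symmetry we may assume that Alice speaks first. Put $w=(2h^2+1)^{(25^r-1)/24}$, so that $\prod_j|Y_j|=w^d$ and $k_r\ge2^{-r}w^d$. Let $d$ be the largest integer with $(2^{1/8}w)^d\le n$. Since $\log(2^{1/8}w)\le2^{6r-1}$,
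$$d\ge2^{-6r}\log n\ge2^{64r},\qquad \kappa\ge2^{-60r}\log n\ge2^{10r},\qquad n^\gamma\le2^{\kappa/32}.$$

The instance has at most $e^{d/400}w^d$ middles and at most $2bw^d$ terminals. This is at most $2^{d/8}w^d\le n$ nodes, and we pad with isolated nodes. By the maximality of $d$,
$$n\le 2^{r+1}w\,2^{d/8}k_r\le2^{d/4}k_r .$$
Thus $s\le n^{1+\gamma}\le2^{d/2}k_r$, and $\eta\le2^{-d/4}\le e^{-\kappa}$.

Fix the coins. By Lemma 2.4 and Markov's inequality, with probability at least $1/2$ over the input, the output contains at most $(2+2^{r+2})e^{-\kappa}k_r$ leaf paths. If such an output is a packing, Lemma 2.2 bounds its size by $2^{r+4}e^{-\kappa}k_r<n^{-\gamma}k_r$. The maximum size is at least $k_r$. Averaging over the coins completes the proof. ∎

**Theorem 2.6** *Let $n$ be sufficiently large, $1\le p\le(\log\log n)/140$ and $\gamma=2^{-130p}$. Suppose a $p$-pass algorithm finds, with probability at least $2/3$ on every three-layer graph with $n$ nodes, a packing of at least $n^{-\gamma}$ times the maximum size. Then it uses more than $n^{1+\gamma/2}$ bits.*

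*In particular, a semi-streaming algorithm needs $\Omega(\log\log n)$ passes to find a maximal packing, or a packing within a polylogarithmic factor of the maximum.*

*Proof:* Let Alice's edges precede Bob's in the stream. The players simulate the algorithm with $r=2p$ messages by exchanging its memory contents. They include the output in the messages at a cost of $O(n\log n)$ bits.

We have $\gamma\ge(\log n)^{-13/14}$, so $n^{\gamma/2}$ exceeds every fixed power of $\log n$. With $n^{1+\gamma/2}$ bits of memory the protocol would use at most $n^{1+\gamma}$ bits, contradicting Theorem 2.5. Finally, a maximal packing has at least one third of the maximum size. ∎

*Remark:* Suppose a variant of *Maximal-Paths* reads the graph only through black-box calls for maximal matchings and spanning forests, in subgraphs chosen from earlier answers. Even with polylogarithmically many calls in each round, it needs $\Omega(\log\log n)$ rounds, because one pass serves a whole round.

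## 3 A Matching Upper Bound

The notation of this section is independent of Section 2. The *sources* and *sinks* of a middle are its neighbors in $S$ and $T$. A graph is *$\theta$-thin* if every middle has at most $\theta$ sources or at most $\theta$ sinks. Deleting nodes preserves thinness.

If $\theta$ is polylogarithmic, we can store the smaller side of every middle and finish greedily. We therefore look for packings whose removal lowers $\theta$ to $\theta^{0.95}$. Sampling achieves this up to a small exceptional set of nodes, and eliminating that set takes $O(\log\log n)$ further steps. Doing the reductions one after another would cost $O((\log\log n)^2)$ passes, so we overlap them.

Put $R_0=(\log n)^{12}$. Each subroutine has a parameter $R\ge R_0$, and we write
$$k=nR_0/R,\qquad F=R^{1/6}\ge(\log n)^2 .$$
The number $k$ bounds the size of the exceptional set. A subroutine is *cheap* if it uses $O(1)$ passes and $O(kR)=O(nR_0)$ words, and succeeds with high probability. This means probability at least $1-n^{-C}$, for any fixed $C$ and all large $n$.

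We use two standard facts.

**(A)** Consider a finite sequence of zero-one trials with $X$ successes. Let $\mu$ be the sum of their success probabilities, each conditioned on the past. For a given $0<\epsilon\le1$, with high probability
$$|X-\mu|\le\epsilon\mu+O(\epsilon^{-1}\log n).$$
This follows from $\mathbb E\exp(zX-(e^z-1)\mu)\le1$ with $z=\pm\epsilon$.

**(B)** Fix a family of $n^{O(k)}$ sets, where $k\ge1$, and sample elements independently with probability $q$. With high probability, every set of the family that avoids the sample has $O(q^{-1}k\log n)$ elements. This is a union bound.

### 3.1 Sparse Graphs

**Lemma 3.1** *Let $G$ be $R^{100}$-thin and let $W$ be a given set of at most $k$ nodes. A cheap subroutine finds a packing of at most $k$ paths after whose removal no path meets $W$.*

*Proof:* Assume $W\neq\emptyset$. For each middle, fix a side on which it has at most $R^{100}$ edges, and call these edges *short*. A short edge is *live* if it lies on a path of the current graph that meets $W$. Liveness can be tested after one pass that records whether each middle has a source, a sink, a source in $W$, and a sink in $W$.

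Count the number $a$ of live edges, and store each with probability $\min(1,kR/a)$. In the next pass, whenever an arriving edge and a stored edge form a path of the current graph that meets $W$, take that path and delete its nodes. Afterwards no stored edge is live.

At most $3k$ nodes are deleted, and they determine the new set of live edges. By (B), this set has size $O(a\log n/R)\le a/\sqrt R$. Initially $a\le kR^{101}$, so $O(1)$ repetitions leave no live edge. ∎

### 3.2 Dense Graphs

Throughout this subsection we assume the following.

- $R\le x\le n^{1/100}$ and $\theta\ge x^{90}$.
- $G$ has at most $N=2kF$ middles, and each has at most $x^{100}$ sources.
- $G-W$ is $\theta$-thin for some set $W$ of at most $k$ nodes.

The number of sinks of a middle is not restricted. Put
$$\lambda=\lceil F\theta\rceil,\qquad\epsilon=F^{-2},\qquad B=\lceil F^5\rceil,\qquad\pi=x^{-40},\qquad\rho=x^{-60}.$$
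Form $M^*$ by sampling each middle with probability $\pi$, and $S^*$ by sampling each source with probability $\rho$, all independently. Note that $k\ge n/x$. With high probability $|M^*|\le2\pi N$, $|S^*|\le2\rho n$, and each middle has at most $2x^{40}$ sources in $S^*$. We assume these bounds. At most $4N$ edges then join $M^*$ to $S^*$.

The *time* of an edge is its position in the stream. A *schedule* $\sigma$ assigns to each terminal a value in $\{1,\dots,n^2,\infty\}$. A terminal $v$ is *open* at time $\tau$ if $\sigma(v)\ge\tau$, and it *closes* if $\sigma(v)<\infty$. Let $d_\tau(m)$ be the number of sources of $m$ that are open at time $\tau$. We estimate it by
$$\hat d_\tau(m)=\#\{\text{sources of }m\}-\rho^{-1}\,\#\{\text{sources of $m$ in $S^*$ not open at time }\tau\}.$$
The schedule is *accurate* if $|\hat d_\tau(m)-d_\tau(m)|\le\epsilon\lambda$ for all $m$ and $\tau$.

An edge from a middle $m$ to a sink $t$, of time $\tau$, is *eligible* if $t$ is open at time $\tau$ and $\hat d_\tau(m)\ge\lambda$. The first $\lambda$ eligible edges of $m$, or all of them if there are fewer, are *accepted*.

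An accepted edge $(m,t)$ of time $\tau$ puts load $1/\lambda$ on $t$, and load $1/(\lambda\hat d_\tau(m))$ on each source of $m$ that is open at time $\tau$. Let $\ell_\sigma(m)$ be the resulting vector of loads on the terminals, summed over the accepted edges of $m$. If $\sigma$ is accurate, then $\|\ell_\sigma(m)\|_1\le3$. Define
$$L_\sigma=\sum_{m}\ell_\sigma(m),\qquad L^*_\sigma=\pi^{-1}\sum_{m\in M^*}\ell_\sigma(m).$$

We generate a schedule by the following random process. Scan the stream. At each accepted edge $(m,t)$ with $m\in M^*$, of time $\tau$, make these independent choices:

- The sink $t$ is *hit* with probability $B/(\pi\lambda)$.
- The middle $m$ *fires* with probability $1/(\pi\lambda)$. If it fires, each of its sources is hit independently with probability $B/\hat d_\tau(m)$.

Let $\sigma(v)$ be the time of the $B$-th hit on $v$, or $\infty$ if there is none. This is well defined, because acceptance at time $\tau$ depends only on earlier hits. The conditional probabilities of a hit on $v$, summed over the times when $v$ is open, total $B\,L^*_\sigma(v)$.

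Figure 1 shows how to compute this schedule and turn it into a packing. Hits on sources outside $S^*$ do not affect acceptance, so postponing them to Step 3 does not change the distribution of $\sigma$.

> **Step 1.** Store the edges between $M^*$ and $S^*$, and count the sources of each middle.
>
> **Step 2.** Run the process, drawing hits only for sinks and for sources in $S^*$. Record $(m,\tau,\hat d_\tau(m))$ for every firing.
>
> **Step 3.** For each edge $(s,m)$ with $s\in S-S^*$, draw the hits on $s$ from the firings of $m$. Each source retains its $B$ earliest hits. This determines $\sigma$.
>
> **Step 4.** Let $K$ consist of the terminals that close, and of the middles that have both more than $2\lambda$ sources and more than $2\lambda$ sinks that never close.
>
> **Step 5.** For every middle, consider its first $\lambda$ edges to sinks that are open when the edge arrives. Keep each independently with probability $B/\lambda$.
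>
> **Step 6.** Extend each kept edge to a path by an independent uniformly random source of its middle that is open at the time of the edge, if one exists. Let $H$ be the union of these paths.
>
> **Step 7.** Find a packing in $H$ that covers as many nodes of $K$ as possible. Drop its paths that avoid $K$. Return the remaining packing and $K$.

*Figure 1: The* Cover *procedure. Each of Steps 1–6 takes one pass. Step 7 is a minimum-cost flow computation in memory.*

The schedule depends on both samples, so we cannot treat it as fixed when applying concentration bounds. The next two lemmas deal with this dependence.

**Lemma 3.2** *With high probability the generated schedule is accurate.*

*Proof:* The process consults the membership of a source in $S^*$ only after that source closes. Fix a middle, and list its sources in the order in which they close. Break ties by name, and put those that never close last. Reveal their memberships in this order. Each source is selected without reference to its own membership, so the revealed bits are independent with mean $\rho$.

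The list has at most $x^{100}$ entries. With high probability, for every $j$, the number of members of $S^*$ among its first $j$ entries is $\rho j\pm O(x^{20}\sqrt{\log n})$. The sources that are not open at time $\tau$ form a prefix of the list. Hence
$$|\hat d_\tau(m)-d_\tau(m)|=O(x^{80}\sqrt{\log n})\le\epsilon\lambda.\qquad ∎$$

The second lemma describes a schedule approximately by its values on a small set. The idea comes from sampling arguments for dense graphs [GGR98].

**Lemma 3.3** *With high probability, $\|L_\sigma-L^*_\sigma\|_1=O(\epsilon N)$ for all accurate schedules $\sigma$ simultaneously.*

*Proof:* Fix $S^*$. For an accurate $\sigma$ and a vector $y$ of signs on the terminals, put $g(m)=\langle y,\ell_\sigma(m)\rangle$. Thus $g(m)$ is the sum of $(y_t+h_\tau(m))/\lambda$ over the accepted edges $(m,t)$, where $\tau$ is the time of the edge and
$$h_\tau(m)=\frac1{\hat d_\tau(m)}\sum_{s\text{ a source of $m$ open at }\tau}y_s .$$
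When $\hat d_\tau(m)\ge\lambda$, accuracy gives $d_\tau(m)\le2\hat d_\tau(m)$, and so $|h_\tau(m)|\le2$.

We approximate $g$ by a function with a short description. Let $Q$ contain each terminal independently with probability $\rho$. Define $\tilde h_\tau(m)$ by restricting the sum above to $Q$ and dividing by $\rho$. Define $\tilde g(m)$ as the sum of $(y_t+\tilde h_\tau(m))/(\rho\lambda)$ over the first $\lceil\rho\lambda\rceil$ eligible edges $(m,t)$ with $t\in Q$, or over all of them if there are fewer.

We have $\epsilon^2\rho\lambda\ge x^{29}$. By Bernstein's inequality, with high probability $|Q|\le2\rho n$ and the following hold for every $m$:

1. $|\tilde h_\tau(m)-h_\tau(m)|\le\epsilon$ whenever $\hat d_\tau(m)\ge\lambda$.
2. The sum of $(y_t+h_\tau(m))/(\rho\lambda)$ over the accepted edges with $t\in Q$ is within $\epsilon$ of $g(m)$.
3. The number of accepted edges with $t\in Q$ is within $\epsilon\rho\lambda$ of $\rho$ times the number of accepted edges.

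The edges in item 2 and the edges defining $\tilde g(m)$ are two prefixes of one list. Their lengths differ by at most $\epsilon\rho\lambda+1$. Indeed, if $m$ accepts $\lambda$ edges, the first prefix has length $(1\pm\epsilon)\rho\lambda$. If it accepts fewer, the first prefix is the whole list and has length at most $(1+\epsilon)\rho\lambda$. It follows that $|\tilde g(m)-g(m)|=O(\epsilon)$ for every $m$.

Choose one such $Q$ for each pair $(\sigma,y)$. The function $\tilde g$ is determined by $Q$, by $y$ on $Q$, and by $\sigma$ on $Q\cup S^*$. So only $\exp(O(nx^{-60}\log n))$ functions $\tilde g$ arise. Each is bounded by 4, and the family does not depend on $M^*$.

For each of them, Bernstein's inequality gives
$$\Big|\pi^{-1}\sum_{m\in M^*}\tilde g(m)-\sum_m\tilde g(m)\Big|\le\epsilon N$$
except with probability $\exp(-\Omega(\epsilon^2\pi N))\le\exp(-\Omega(nx^{-42}))$. A union bound covers the family. Replacing $\tilde g$ by $g$ costs $O(\epsilon N)$, since $|M^*|\le2\pi N$. Maximizing over $y$ proves the lemma. ∎

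**Lemma 3.4** *The* Cover *procedure is cheap. It returns a set $K$ of $O(k)$ nodes such that $G-K$ is $3F\theta$-thin, and a packing of $O(k)$ paths that covers all but $O(k/F)$ nodes of $K$.*

*Proof:* Assume the conclusions of Lemmas 3.2 and 3.3. Thinness follows from Step 4, since $2\lambda\le3F\theta$.

*Space.* We have $\|L^*_\sigma\|_1\le6N$. By (A), there are $O(N)$ firings, $O(NB)$ hits on open sources, and $O(NB)$ kept edges. During Step 3 a source never retains more hits than it has at the end. The space is therefore $O(n+NB)=O(kR)$ words.

*A fractional packing.* Define the *defect* of a load vector $L$ by
$$\operatorname{def}(L)=\sum_v\max(L(v)-1,0)+\sum_{v\in K}\max(1-L(v),0),$$
where the sums range over the nodes on which $L$ is defined. The defect is 1-Lipschitz in the $\ell_1$ norm.

A terminal receives at most $B$ hits while open, and exactly $B$ if it closes. By (A) and $\epsilon^2B\ge\log n$, every terminal has $L^*_\sigma(v)\le1+O(\epsilon)$, and every terminal in $K$ has $L^*_\sigma(v)\ge1-O(\epsilon)$. Only the $O(N)$ terminals with $L^*_\sigma(v)\ge1/2$ contribute to the defect. Hence $\operatorname{def}(L^*_\sigma)=O(\epsilon N)$, and by Lemma 3.3 the same bound holds for $L_\sigma$.

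For each accepted edge $(m,t)$ of time $\tau$, divide weight $1/\lambda$ equally among the paths $(s,m,t)$ with $s$ open at time $\tau$. Let $L'(v)$ be the total weight through a node $v$. By accuracy, $L'$ and $L_\sigma$ differ on the terminals by at most $\epsilon N$ in the $\ell_1$ norm.

Every middle has $L'(m)\le1$. A middle in $K$ has $\hat d_\tau(m)\ge\lambda$ at all times and has more than $2\lambda$ sinks that never close. It therefore accepts $\lambda$ edges and has $L'(m)=1$. Thus
$$\operatorname{def}(L')=O(\epsilon N)=O(k/F).$$

*The size of $K$.* The paths that meet $W$ have total weight at most $k+\operatorname{def}(L')$. A middle outside $W$ has at most $\theta$ sources outside $W$, or at most $\theta$ sinks outside $W$. In either case, its paths that avoid $W$ have weight at most $\theta/((1-\epsilon)\lambda)\le2/F$. The total weight is therefore $O(k+N/F)=O(k)$. It follows that
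$$|K|\le\|L'\|_1+\operatorname{def}(L')=O(k).$$

*Rounding.* Since $\hat d_\tau(m)$ does not increase with $\tau$, every accepted edge is considered in Step 5. Give weight $1/B$ to each path of Step 6 that comes from an accepted edge, and let $L''$ be the resulting loads. Given $S^*$ and $\sigma$, the number $BL''(v)$ is a sum of independent zero-one variables and has mean $BL'(v)$. By (A),
$$|L''(v)-L'(v)|\le\epsilon L'(v)+O(\epsilon).$$
Only the $O(k)$ nodes that lie in $K$ or have $L'(v)\ge1/2$ can contribute to the defect. So $\operatorname{def}(L'')=O(k/F)$.

Lower the weights of paths through overloaded nodes until no load exceeds one. This removes weight at most $\operatorname{def}(L'')$, and leaves total load at least $|K|-4\operatorname{def}(L'')$ on $K$. The result is a fractional flow in $H$ with unit node capacities. By the integrality of minimum-cost flows, some packing in $H$ covers at least that many nodes of $K$. The packing returned in Step 7 does so with at most $|K|$ paths. ∎

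### 3.3 Removing the Exceptional Nodes

We combine the two cases in a procedure called *Shrink*. It places no restriction on the number of middles.

**Lemma 3.5** *Let $x\le n^{1/100}$ and $\theta\ge x^{90}$. Suppose $G$ is $x^{100}$-thin, and $G-W$ is $\theta$-thin for a given set $W$ of at most $k$ nodes. Put $\theta'=3F\theta$ if $R\le x$, and $\theta'=\theta$ otherwise. A cheap subroutine finds a packing $P$ of $O(k)$ paths and a set $W'$ of $O(k/F)$ nodes such that $G-V(P)-W'$ is $\theta'$-thin.*

*Proof:* If $W$ is empty, return $P=W'=\emptyset$. If $R>x$, apply Lemma 3.1 and return $W'=\emptyset$. A middle that still has both a source and a sink lies outside $W$ and has no remaining neighbor in $W$. So the remaining graph is $\theta$-thin.

Suppose $R\le x$. Call a middle *thick* if it has more than $\theta'$ sources and more than $\theta'$ sinks in the current graph. Count the number $a$ of thick middles, and sample each with probability $\min(1,kF/a)$. With high probability at most $2kF$ are sampled.

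Apply *Cover* to the graph induced by the terminals and the sampled middles that have at most $x^{100}$ sources. Add the returned packing to $P$, add the uncovered nodes of $K$ to $W'$, and delete all these nodes from the current graph. The other sampled middles have at most $x^{100}$ sinks. Treat them in the same way, with sources and sinks exchanged.

Now no sampled middle is thick. Only $O(k)$ nodes were deleted, and they determine which middles are thick. By (B), $O(a\log n/F)\le a/F^{1/3}$ thick middles remain. Initially $a\le n\le kF^6$, so $O(1)$ repetitions leave none. ∎

The full algorithm appears in Figure 2. Put $x_1=n^{1/100}$ and $x_{j+1}=x_j^{0.95}$. Let $J=O(\log\log n)$ be the last index with $x_J\ge R_0$. Put $R_{i+1}=R_i^{13/12}$, and let $k_i$ and $F_i$ be the values of $k$ and $F$ for $R=R_i$. Then
$$k_0=n,\qquad k_i/k_{i+1}=R_{i+1}/R_i=\sqrt{F_i}\ge\log n.\tag{2}$$

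Job $j$ lowers the thinness from $x_j^{100}$ to $x_j^{95}$. It starts two steps after job $j-1$, so the earlier jobs are always too small to disturb it much.

```
procedure Pack(G);
    W[0] := ∅;
    for j := 1 to J do begin W[j] := M; θ[j] := x_j^90 end;
    t := 2;
    while W[J] ≠ ∅ do begin
        {job j is running if 1 ≤ j ≤ J and 2j ≤ t}
        for all running j, sharing the same passes, do
            (P[j], W'[j], θ[j]) :=
                Shrink(G − W[j−1], W[j], θ[j], x_j, R_{t−2j});
        for all running j in increasing order do
            keep the paths of P[j] that avoid all paths kept so far,
            and discard the others;
        add the kept paths to the output and delete their nodes from G;
        for all running j, using the old sets on the right, do
            W[j] := W[j−1] ∪ W'[j] ∪ {nodes of discarded paths of P[j]};
        t := t + 1;
    end;
    apply Lemma 3.1 with R = R_0 and W = M, and output these paths too;
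end.
```

*Figure 2: The* Pack *procedure. Deletions made inside* Shrink *are local to that call.*

**Lemma 3.6** *With high probability, at the start of every step $t$ and for all $1\le j\le J$:*

1. *$G-W[j]$ is $\theta[j]$-thin.*
2. *$x_j^{90}\le\theta[j]\le x_j^{95}$.*
3. *If $t\ge2j$, then $|W[j]|\le k_{t-2j}$.*

*Proof:* All three statements hold up to the step in which job $j$ starts. Assume them at the start of step $t$. Consider a running job $j$, and put $i=t-2j$.

The graph $G-W[j-1]$ is $x_j^{100}$-thin. For $j=1$ this is trivial, and for $j>1$ it follows from $x_{j-1}^{95}=x_j^{100}$. So Lemma 3.5 applies. After the step, $G-W[j]$ is an induced subgraph of the graph that *Shrink* made thin. This proves statement 1.

The threshold $\theta[j]$ grows only when $R_i\le x_j$. It then grows by the factor $3F_i\le(R_{i+1}/R_i)^3$. The product of these factors telescopes to at most $x_j^{13/4}$, which proves statement 2.

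The old set $W[j-1]$ has at most $k_{i+2}$ nodes, and each earlier job returns $O(k_{i+2})$ paths. Each of those paths causes at most three paths of $P[j]$ to be discarded. By (2), the new set $W[j]$ has size
$$O(k_i/F_i+Jk_{i+2})=O(Jk_{i+1}/\log n)\le k_{i+1}.\qquad ∎$$

**Theorem 3.7** *With high probability, the* Pack *procedure finds a maximal packing in a three-layer graph in $O(\log\log n)$ passes, using $O(n\log^{13}n)$ words.*

*Proof:* We have $k_i<1$ for some $i=O(\log\log n)$. By Lemma 3.6, the set $W[J]$ is empty after $2J+O(\log\log n)$ steps. Each step takes $O(1)$ passes and $O(JnR_0)$ words.

The remaining graph is $x_J^{95}$-thin, and $x_J^{95}=x_{J+1}^{100}\le R_0^{100}$. The final call to Lemma 3.1 is therefore valid, and it leaves no path. Only nodes of output paths were deleted from $G$, so the output is a maximal packing. There are polylogarithmically many subroutine calls, and a union bound covers their failures. ∎

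## 4 Related Problems

**Theorem 4.1** *Suppose a bipartite graph is given as a stream and a matching in it is given in memory. For randomized semi-streaming algorithms, $\Theta(\log\log n)$ passes are necessary and sufficient to find a maximal set of node-disjoint augmenting paths of length three. The lower bound holds even if the given matching is maximal.*

*Proof:* Take the unmatched left nodes as sources, the matched edges as middles, and the unmatched right nodes as sinks. Join a terminal to a middle if it is adjacent to an end of that matched edge. Packings correspond to sets of disjoint augmenting paths of length three, so Theorem 3.7 applies.

Conversely, split each middle of a three-layer graph into two matched nodes. Give its source edges to one and its sink edges to the other. The result is a bipartite graph with a maximal matching, and the same correspondence holds. Theorem 2.6 gives the lower bound. ∎

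**Theorem 4.2** *A randomized semi-streaming algorithm needs $\Omega(\log\log n)$ passes to find, between two given nodes of an undirected graph, a set of internally node-disjoint paths whose size is within a polylogarithmic factor of the maximum. The paths may have any length.*

*Proof:* Add to a three-layer graph one node joined to all sources and another joined to all sinks. Any path between the new nodes contains a source, a middle and a sink consecutively. So a set of internally disjoint paths yields a packing of the same size. Conversely, every packing extends to such a set. Apply Theorem 2.6. ∎

*Remark:* Our lower bounds concern the passes needed to find paths. They do not bound PRAM time, and they do not cover estimating the number of paths or constructing a depth-first search tree. For maximality in undirected graphs they use the convention that terminals are not interior nodes; Theorem 4.2 does not need it. Our algorithm is randomized and is limited to three layers. We do not know whether $O(\log\log n)$ passes suffice deterministically, for every fixed number of layers, or for all undirected graphs.
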